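# TIGHT RESIDUAL BOUNDS FOR COMPRESSING GRADIENT SIGNS ACROSS TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

SignXOR compresses in two stages. It takes the signs of the error-corrected gradient and then codes them against earlier signs. Its authors conjecture that a joint design does better. We determine the gap on a single link, measuring a code by its worst-case error-feedback residual. Suppose that gradients in $\mathbb R^d$ start from zero, have norm at most 1 and change by at most $\gamma$ per round, and that messages have $B\le d$ bits. Up to constant factors and an additive 1, the optimal residual is $\min\{\tau,\gamma\tau^2\}$. Here $\tau=d/B$ for joint codes, and $\tau\asymp d/B+\log d/\log\log d$ for two-stage codes, even with unlimited memory. We also give a one-line decoder that attains residual $O(\log d)$ from ordinary Scaled-sign messages. On bounded inputs, the worst-case residual of the SignXOR decoder is at least $(\sqrt d-1)/2$. Both constructions yield two-way methods that asymptotically match the standard SGD bound for smooth objectives with unbiased gradients.

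## 1 INTRODUCTION

In distributed training, sending gradients can cost more than computing them. Sign compression reduces a gradient to one bit per entry, and error-feedback keeps the discarded part, the *residual*, for later transmission. Multiplied by the step size, the residual is the displacement of the model from the point it would have reached by applying the same gradients uncompressed. It is the quantity through which compression enters the usual convergence proofs.

The SignXOR paper (*Compressing Gradients in Distributed SGD by Exploiting Their Temporal Correlation*) adds a second stage to Scaled-sign. This stage records whether each sign repeats, distorts the record with probability $\alpha$, and compresses it. The paper closes by conjecturing that treating the stages jointly would improve compression, since the first stage may discard information that the second could use.

We ask how far any second stage can go, and we make three contributions. First, we prove matching lower and upper bounds on the residual in terms of the dimension, the bit budget and the temporal variation of the gradients. For arbitrary bounded gradients, joint design gains an unbounded factor exactly when $B/d\gg\log\log d/\log d$. Second, we show that using the XOR bits to adapt per-coordinate magnitudes reduces the residual bound of Scaled-sign from $O(d)$ to $O(\log d)$. Third, we carry both constructions over to two-way distributed SGD. The lower bounds concern the residual of one link and are not bounds on iteration complexity.

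**Notation:** We write $x[j]$ for an entry of $x$, $|x|$ for its entrywise absolute value and $\|x\|$ for its Euclidean norm. We set $\operatorname{sgn}(0)=+1$. The number $\Lambda\ge1$ solves $\Lambda^\Lambda=d$, so that $\Lambda\sim\ln d/\ln\ln d$. The letters $c$ and $C$ denote positive absolute constants that may change between lines.

## 2 RELATED WORK

Error-feedback is usually analyzed for $\delta$-compressors, whose squared error on input $x$ is at most $(1-\delta)\|x\|^2$. On bounded inputs the residual is $O(1/\delta)$ for one link (Karimireddy et al., 2019) and $O(1/\delta^2)$ for two-way compression (Zheng et al., 2019). Stich & Karimireddy (2020) and Berg Thomsen et al. (2025) sharpen the convergence theory for this class. Since Scaled-sign has $\delta=1/d$, the resulting worst-case guarantees are polynomial in $d$. We know of no published polylogarithmic guarantee for decoding these messages. Adikari & Draper (2021) apply predictive coding to momentum updates and prove convergence under an assumed distortion bound.

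Volume and covering arguments are standard in rate-limited control (Tatikonda & Mitter, 2004; Nair & Evans, 2004), and Jinan et al. (2020) study rate-limited tracking in high dimension. Our bounds for joint codes use these standard arguments and serve as the benchmark. The new content concerns two-stage codes.

The closest tracking problem is that of Paes Leme et al. (2021). They follow a moving scalar using comparisons and lose polylogarithmic factors when its speed is unknown. We borrow bisection under drift from this setting. In our problem, $d$ comparisons share one Euclidean error budget and one bit budget, and we determine the exact order of the loss. The idea of enlarging a step after a repeated sign and shrinking it after a flip is due to Jayant (1970), and also underlies Rprop (Riedmiller & Braun, 1993). Algorithm 2 is a rule of this kind, and our contribution there is its worst-case analysis.

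## 3 PROPOSED ALGORITHMS

**One link with error-feedback:** In round $k\ge1$ the encoder receives $g_k\in\mathbb R^d$ and sends $B$ bits, where $1\le B\le d$. The decoder outputs a vector $u_k$ that depends on the messages so far. With $e_0=0$, the encoder input and the residual are
$$x_k=e_{k-1}+g_k,\qquad e_k=x_k-u_k .$$
We call an input sequence *$\gamma$-regular*, for $0<\gamma\le2$, if $\|g_k\|\le1$ and $\|g_k-g_{k-1}\|\le\gamma$ for all $k$, where $g_0=0$. The value $\gamma=2$ imposes no temporal constraint.

**Two classes of codes:** In a *joint code*, a message may depend arbitrarily on the inputs so far. In a *two-stage code*, a message depends only on the first-stage outputs so far. The first-stage output in round $k$ consists of:

- the signs $s_k=\operatorname{sgn}(x_k)$;
- the exact scale $a_k=\|x_k\|_1/d$;
- a header of $\lfloor\sqrt d\rfloor$ bits, computed arbitrarily from the inputs so far.

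Both classes may use unlimited memory and shared randomness. We set
$$\tau=\frac dB\ \text{ for joint codes},\qquad \tau=\frac dB+\Lambda\ \text{ for two-stage codes},\qquad N=\lceil10\tau\rceil .$$

**Searching through the feedback loop:** Let $Z_k=\sum_{l\le k}g_l$ and $U_k=\sum_{l\le k}u_l$. Then $s_k=\operatorname{sgn}(Z_k-U_{k-1})$, so the decoder chooses the thresholds against which $Z_k$ is compared. Distant thresholds reveal large entries quickly, but they also increase the residual.

Algorithm 1 balances these effects. It runs for $N$ rounds against a moving target $z(t)$. In round $t$ the encoder sees $\operatorname{sgn}(z(t)-p(t))$, where the probe $p(t)$ depends on earlier messages. To *query* a set $S$ of coordinates, we set the probe to the desired thresholds on $S$ and to zero elsewhere. The encoder stores the resulting $|S|$ signs and sends them in $\lceil|S|/B\rceil$ rounds. In idle rounds the probe is zero.

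---

**Algorithm 1:** Layered search with radius $\rho$

1. Query every coordinate $j$ at threshold 0, obtaining $\omega[j]$. From now on, multiply thresholds and answers at $j$ by $\omega[j]$.
2. Set $S_1=\{1,\dots,d\}$. For $i=1,2,\dots$, while $S_i\ne\emptyset$, query $S_i$ at the common threshold $\theta_i=2\rho/\sqrt{|S_i|}$. Let $S_{i+1}$ be the coordinates that answer $+1$. Assign the interval $[0,\theta_i]$ to each coordinate of *layer* $i$, the set $S_i\setminus S_{i+1}$.
3. Bisect each interval of layer $i$ a total of $i+4$ times. Make the $r$th bisection of layer $i$ in query number $i+r-1$ of this step.
4. Return $\hat z$, where $\hat z[j]$ is $\omega[j]$ times the final midpoint. If $\rho=0$, or if the $N$ rounds run out first, return $\hat z=0$.

---

**A decoder with one step of memory:** Algorithm 2 needs only the Scaled-sign message, which carries the same information as SignXOR with $\alpha=0$. Its reference is the previous output on the same link.

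---

**Algorithm 2:** XOR-driven magnitudes

**initialize:** $c_0=0\in\mathbb R^d$. Regard round 1 as a flip in every coordinate.

1. On receiving $(s_k,a_k)$, set for each $j$
$$c_k[j]=\frac{a_k}{40}+\begin{cases}\tfrac32c_{k-1}[j]&\text{if }s_k[j]=s_{k-1}[j]\ \text{(repeat)},\\ \tfrac12c_{k-1}[j]&\text{otherwise (flip)}.\end{cases}$$
2. Output $u_k[j]=s_k[j]\,c_k[j]$.

---

## 4 THEORETICAL GUARANTEES

We first state the lower bound and the construction that meets it. We then treat Algorithm 2 and convergence. Proofs appear in the Appendix.

**Limits of every second stage:** The hard inputs are random and do not depend on the code.

**Theorem 1.** *Fix either class of codes, with its value of $\tau$.*

*(a) For every $\gamma\in(0,2]$ there is a random $\gamma$-regular sequence on which every code in the class satisfies*
$$\liminf_{T\to\infty}\frac1T\sum_{k=1}^T\mathbb E\|e_k\|^2\ge c\,\min\{\tau,\gamma\tau^2\}^2 .$$

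*(b) For every $\sigma>0$ there is a martingale-difference input, with conditional second moments at most $\sigma^2$, on which the same limit inferior is at least $c\tau\sigma^2$.*

*For all sufficiently large $d$, both statements hold with $\tau=\Lambda$ for two-stage codes with unlimited messages.*

**Theorem 2.** *For every $\gamma\in(0,2]$, each class contains a deterministic code such that*
$$\|e_k\|\le1+C\min\{\tau,\gamma\tau^2\}$$
*for every $\gamma$-regular sequence and every $k$. The two-stage code uses neither the scale nor the header.*

For $\gamma=2$, the optimal residuals of the two classes therefore differ by a factor $\Theta(1+\Lambda B/d)$. At any fixed positive number of bits per coordinate this factor diverges with $d$, which confirms the conjecture under our criterion. When $B\le d/\Lambda$, joint design gains at most a constant factor. In either class, slow temporal variation improves the order of the residual only when $\gamma\ll1/\tau$.

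**Residual of Algorithm 2:** The simple decoder comes within a factor $O(\log\log d)$ of the two-stage lower bound for bounded inputs.

**Theorem 3.** *Let $W=1+\lceil\log_{3/2}(50d)\rceil$ and $A=256(W+1)$. For $T\ge1$ and $p\in[1,\infty]$, let $[\![y]\!]$ denote the $\ell_p$-norm of $(\|y_k\|)_{k\le T}$. For every input sequence, Algorithm 2 satisfies $[\![e]\!]\le A[\![g]\!]$ and $[\![u]\!]\le A[\![g]\!]$.*

For comparison, consider any decoder that outputs a scalar $b_k$ times a sign vector, as SignXOR does for every $\alpha$. Let every $g_k$ be the first basis vector, and suppose that $\mathbb E\|e_k\|\le K$ for all $k$. The first coordinate gives $\sum_{k\le T}\mathbb E|b_k|\ge T-K$, while $\sqrt d\,\mathbb E|b_k|=\mathbb E\|u_k\|\le1+2K$. Letting $T\to\infty$ gives $K\ge(\sqrt d-1)/2$.

**Convergence of two-way SGD:** Let $F$ be $L$-smooth, with $F(w_1)-\inf F\le\Delta$. Conditionally on the past, the gradients $g_k^i$ of the $n$ workers are independent, have mean $\nabla F(w_k)$ and have variance at most $\sigma^2$. Each worker has its own link to the master. The master feeds the average decoded output into a broadcast link, whose output $u_k$ gives $w_{k+1}=w_k-\eta u_k$. Take $\eta=1/(L\sqrt T)$ and define
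$$V=\frac1T\sum_{k=1}^T\mathbb E\|\nabla F(w_k)\|^2,\qquad V_0=\frac{2L\Delta+\sigma^2/n}{2\sqrt T-1}.$$
The quantity $V_0$ is the standard bound for uncompressed SGD.

**Theorem 4.** *(a) There is a scheme based on Algorithm 1 in which each link carries $B$ bits per round and one real scalar every $2N$ rounds. For $\tau=d/B+\Lambda$ and $T\ge C\tau^2$, it satisfies*
$$\sqrt V\le\Big(1+\frac{C\tau}{\sqrt T}\Big)\sqrt{V_0}+C\sigma\sqrt{\frac\tau T}.$$

*(b) If also $\mathbb E\|g_k^i\|^2\le G^2$, then using Algorithm 2 on every link gives $\sqrt V\le\sqrt{V_0}+4A^2G/\sqrt T$ for all $T$.*

The scalar in part (a) is a Euclidean norm, which we treat as exact, as the SignXOR analysis treats its scale. The higher-order term in the SignXOR bound has a coefficient of order $G^2/\delta^4$, with $\delta\le1/d$. The dependence on $d$ is polylogarithmic in part (b), and also in part (a) whenever $B\ge d/\Lambda$.

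## 5 CONCLUSIONS AND FUTURE WORK

Taking signs before temporal coding adds $\Theta(\log d/\log\log d)$ to the delay $d/B$ that the bit budget imposes on a link. The much larger worst-case residual of SignXOR comes from giving every coordinate the same magnitude.

Our constants are large, and the separation between the two classes is asymptotic. We report no experiments, and our results do not rule out useful constant-factor gains from joint design at low rates. It remains open whether a coordinatewise decoder with one step of memory can attain residual $O(\Lambda)$.

## REFERENCES

- *Compressing gradients in distributed SGD by exploiting their temporal correlation.* Manuscript (the SignXOR paper).
- T. Adikari and S. Draper. Compressing gradients by exploiting temporal correlation in momentum-SGD. arXiv:2108.07827, 2021.
- D. Berg Thomsen, A. Taylor and A. Dieuleveut. Tight analyses of first-order methods with error feedback. arXiv:2506.05271, 2025.
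- N. Jayant. Adaptive delta modulation with a one-bit memory. *Bell System Technical Journal*, 1970.
- R. Jinan, P. Parag and H. Tyagi. Tracking an auto-regressive process with limited communication per unit time. arXiv:2003.09808, 2020.
- S. P. Karimireddy, Q. Rebjock, S. Stich and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.
- G. Nair and R. Evans. Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM J. Control Optim.*, 2004.
- R. Paes Leme, B. Sivan, Y. Teng and P. Worah. Learning to price against a moving target. arXiv:2106.04689, 2021.
- M. Riedmiller and H. Braun. A direct adaptive method for faster backpropagation learning: the RPROP algorithm. *IEEE ICNN*, 1993.
- S. Stich and S. P. Karimireddy. The error-feedback framework: better rates for SGD with delayed gradients and compressed updates. *JMLR*, 2020.
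- S. Tatikonda and S. Mitter. Control under communication constraints. *IEEE Trans. Automatic Control*, 2004.
- S. Zheng, Z. Huang and J. Kwok. Communication-efficient distributed blockwise momentum SGD with error-feedback. *NeurIPS*, 2019.

# A APPENDIX

## A.1 PROOF OF THEOREM 1

We show that a fresh direction cannot be learned in fewer than order $\tau$ rounds without incurring a large residual.

**Lemma 1.** *For each class there are an integer $m\ge c\tau$ and a symmetric random vector $z$, with $\|z\|\le1$, that have the following property. Fix a code, its randomness and any past inputs. Let the next $2m$ inputs have partial sums $\Phi_tz$, where the deterministic coefficients satisfy*
$$\Phi/m^2\le\Phi_t\le\Phi\quad(1\le t\le2m),\qquad \Phi_t\ge\Phi/2\quad(t\ge m)$$
*for some $\Phi>0$. Counting time from the start of this block, we have $\mathbb E\sum_{t=0}^{2m}\|e_t\|^2\ge cm\Phi^2$.*

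*Proof.* Write $e_t=\Phi_tz-R_t$, where $\Phi_0=0$. The vector $R_0=-e_0$ is fixed, and $R_t$ is determined by the first $t$ messages of the block. Also, $x_t=\Phi_tz-R_{t-1}$. We give two constructions.

**The bit budget.** Let $m=\lceil d/B\rceil$ and let $z$ be uniform on the unit ball. The block carries $2mB\le4d$ bits, so $R_t/\Phi_t$ takes at most $16^d$ values. Balls of radius $1/32$ around these values cover at most half of the unit ball. Hence $\mathbb E\|e_t\|^2\ge\Phi_t^2/2048$, and summing over $t\ge m$ gives the required inequality.

**The sign stage.** Consider a two-stage code with unlimited messages, and let $d$ be sufficiently large. Put
$$m=\lfloor\Lambda/160\rfloor,\qquad q=m^5,\qquad \mu_i=dq^{-2i},\qquad v_i=\frac{q^i}{\sqrt{16md}}\qquad(0\le i\le4m).$$
Then $\mu_iv_i^2=1/(16m)$ and $\mu_i\ge dm^{-40m}\ge d^{3/4}$.

Draw independent *levels* $\ell_j\in\{0,\dots,4m\}$ with $\Pr(\ell_j\ge i)=q^{-2i}$. Let $z[j]=\omega v_{\ell_j}$, where $\omega$ is one uniform sign, on which we condition. The number of coordinates at level $i$ is binomial, with mean in $[3\mu_i/4,\mu_i]$. By Chernoff's bound, with probability $1-o(1)$,
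$$\mu_i/2\le\#\{j:\ell_j=i\}\le2\mu_i\quad\text{for every }i.\tag{1}$$
On this event $\|z\|^2\le2(4m+1)/(16m)\le1$. If (1) fails, the actual input uses the zero vector in place of $z$.

Since $\|x_t\|_1=\Phi_t\langle s_t,z\rangle-\langle s_t,R_{t-1}\rangle$, the only new information in the scale is $\langle s_t,z\rangle$. This equals $v_0$ times an integer of magnitude at most $dq^{4m}\le d^2$. Call the sequence of headers and inner products in the block its *advice*. The number of possible advice sequences is at most
$$\big(3d^2\,2^{\sqrt d}\big)^{2m}=\exp\big(o(d^{3/4})\big).$$

Fix one advice sequence, and simulate the code with that advice on the unmodified vector $z$. In round $t$, supply the signs $\operatorname{sgn}(z-\vartheta_t)$, where $\vartheta_t=R_{t-1}/\Phi_t$. If $\|\vartheta_t\|>2m^3$, first replace $\vartheta_t$ by zero. The simulation is deterministic, and $\vartheta_t$ depends only on earlier signs. Define
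$$Q_t=\{j:|\vartheta_t[j]|\ge v_t\},\qquad\text{so that}\qquad |Q_t|\le4m^6/v_t^2=64m^7\mu_t .$$

In round $t$, reveal $\min\{\ell_j,t\}$ for every $j$, and *expose* $\ell_j$ completely for $j\in Q_t$. This information determines the signs in round $t$. Indeed, each $z[j]$ is either known exactly or satisfies $|z[j]|\ge v_t>|\vartheta_t[j]|$.

Condition on everything revealed before round $t$. This fixes $Q_t$. The conditioning event is a product of events on single coordinates, so the levels remain independent. For $i>2m$, an unexposed coordinate has level $i$ with conditional probability at most $q^{-2(i-t+1)}$. The number of level-$i$ coordinates first exposed in round $t$ is thus a sum of independent Bernoulli variables, with mean at most $64m^7\mu_i/q^2$.

Let $X_i$ be the total of these numbers over the $2m$ rounds. Iterating conditional expectations gives, for large $d$,
$$\mathbb E\exp(X_i)\le\exp\big(2\cdot2m\cdot64m^7\mu_i/q^2\big)=\exp(256\mu_i/m^2)\le\exp(\mu_i/8).$$
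Therefore $\Pr(X_i>\mu_i/4)\le\exp(-d^{3/4}/8)$. A union bound shows that, with probability at least $1/2$, event (1) holds and $X_i\le\mu_i/4$ for all $i>2m$ and all advice sequences.

Work on this event. If $\|e_t\|>m\Phi$ for some $0\le t\le2m$, the block sum exceeds $m\Phi^2$. Otherwise $\|R_{t-1}/\Phi_t\|\le(m+1)m^2\le2m^3$ throughout, so the actual run agrees with the simulation for the actual advice.

In the latter case, each level $i>2m$ has at least $\mu_i/4$ coordinates that are never exposed. For such a coordinate and $m\le t<2m$, we have $|R_t[j]|<\Phi_{t+1}v_{t+1}\le\Phi v_{2m}$. Thus
$$|e_t[j]|\ge\Phi v_i/2-\Phi v_{2m}\ge\Phi v_i/4 .$$
For each of these $m$ values of $t$, it follows that
$$\|e_t\|^2\ge\sum_{i=2m+1}^{4m}\frac{\mu_i}4\cdot\frac{\Phi^2v_i^2}{16}=\frac{\Phi^2}{512}.$$
This proves the required inequality for the second construction.

For joint codes, use the first construction. For two-stage codes and large $d$, use the construction with the larger $m$. For bounded $d$ the first suffices, since then $\Lambda\le C\le Cd/B$. ∎

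*Proof of Theorem 1.* For (a), concatenate blocks with independent copies of $z$. Within a block take
$$g_t=\lambda\min\{t,2m-t\}\,z,\qquad\lambda=\min\{\gamma,1/m\}.$$
Each block ends at zero, so the sequence is $\gamma$-regular. Lemma 1 applies with $\Phi=\lambda m^2=\min\{m,\gamma m^2\}$. Each residual appears in at most two block sums, so the limiting time average is at least $c\Phi^2$. The claim follows from $m\ge c\tau$.

For (b), in each round not covered by an earlier block, start a new block with probability $1/m$, and otherwise input zero. A block consists of $\sigma\sqrt m\,z$, with a fresh $z$, followed by $2m-1$ zeros. These inputs have conditional mean zero and conditional second moment at most $\sigma^2$. Blocks occur with limiting frequency $1/(3m-1)$. By Lemma 1 with $\Phi_t=\Phi=\sigma\sqrt m$, each contributes at least $cm^2\sigma^2$ in expectation. The limiting time average is therefore at least $cm\sigma^2$.

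The last assertion follows by using only the second construction. ∎

## A.2 PROOF OF THEOREM 2

**Lemma 2.** *Let $\tau=d/B+\Lambda$, and suppose that $|z(t)-z|\le D$ entrywise for $1\le t\le N$. Algorithm 1 has the following properties.*

*(i) Every probe, and $\hat z$, has norm at most $\|z\|+\|D\|+2\rho$.*

*(ii) If the search finishes, then $\|\hat z-z\|\le\|D\|+\rho/16$.*

*(iii) For $\rho>0$, the search finishes whenever $\|z\|+\|D\|\le\rho$.*

*Proof.* Each answer locates $\omega[j]z[j]$ on one side of its threshold, up to an error $D[j]$. Thus $\omega[j]z[j]$ always lies within $D[j]$ of the current interval.

The probes in steps 1 and 2 have norm at most $2\rho$. In the $r$th bisection of layer $i$, the interval half-width is $2^{-r}\theta_i$. Over the whole layer, these half-widths form a vector of norm at most $2^{1-r}\rho$. The layers in one query have distinct values of $r$, so their combined half-widths have norm at most $2\rho$. This bounds the probes.

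The final half-widths of layer $i$ have norm at most $2^{-i-4}\rho$. Summing over $i$ proves (ii), and the bound on $\hat z$ in (i) follows.

For (iii), we bound the length of any run whose answers are consistent with $|z(t)-z|\le D$. Put $y=|z|+D$ and $n_i=|S_i|$. We have $\|y\|\le\rho$, and $y[j]\ge\theta_i$ on $S_{i+1}$. Hence $n_{i+1}\le n_i/4$, and
$$\rho^2\ge\sum_i(n_{i+1}-n_{i+2})\theta_i^2\ge3\rho^2\sum_i\frac{n_{i+1}}{n_i}.$$
Let $M$ be the last index with $n_M>0$. The first $M-1$ ratios have sum at most $1/3$ and product $n_M/d\ge1/d$. If $M\ge2$, the arithmetic–geometric mean inequality gives $(M-1)^{M-1}\le d$. In all cases $M\le\Lambda+1$.

The number of queries is at most $1+M+(2M+3)\le10\Lambda$. The number of transmitted signs is at most
$$d+\sum_{i\ge1}(i+5)\,d\,4^{1-i}<10d .$$
The search therefore takes at most $10\Lambda+10d/B\le N$ rounds. ∎

When $\|z\|+\|D\|\le\rho$, a joint code has the same guarantees with $\tau=d/B$. It uses zero probes and sends the point nearest to $z(1)$ in a $(\rho/16)$-net of the ball of radius $\rho$. Such a net needs at most $33^d<2^{6d}$ points, so $N$ rounds suffice. The following argument thus covers both classes.

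*Proof of Theorem 2.* Since $e_{k-1}=x_k-g_k$, it suffices to bound $\|x_k\|$. We give two codes.

**Without prediction.** Use epochs of $N$ rounds. At the start $k_0$ of an epoch, the decoder holds an estimate $Y$ with $\|Z_{k_0}-Y\|\le3N$. Initially $Y=0$. It sets $U_{k_0+t-1}=Y+p(t)$ and searches with $\rho=4N$.

Apply Lemma 2 with $z=Z_{k_0}-Y$, $z(t)=Z_{k_0+t}-Y$ and $D=\sum_{t=1}^N|g_{k_0+t}|$. Here $\|D\|\le N$. The new estimate $Y+\hat z$ is within $\rho/16+2N\le3N$ of $Z_{k_0+N}$, which preserves the invariant. Throughout the epoch, $\|x_k\|\le4\rho=16N$.

**With prediction.** Use epochs of $P=8N$ rounds, and put $\Gamma=\gamma P^2$. The decoder holds an estimate $Y$ and a velocity $v$, both initially zero. We maintain
$$\|Z_{k_0}-Y\|\le\Gamma,\qquad\|g_{k_0+t}-v\|\le4\gamma P\quad(1\le t\le P).\tag{2}$$
These bounds hold initially because $g_0=0$.

The decoder sets $U_{k_0+t-1}=Y+tv$. In the last $N$ rounds it adds to this the probes of a search with $\rho=6\Gamma$. Take $z=Z_{k_0+P}-Y-Pv$, and let $D$ be the sum of $|g_k-v|$ over these $N$ rounds. By (2), $\|z\|\le5\Gamma$ and $\|D\|\le\Gamma/2$. Lemma 2 and (2) give $\|x_k\|\le24\Gamma$ throughout the epoch.

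Update $Y'=Y+Pv+\hat z$ and $v'=(Y'-Y)/P$. Then
$$\|Z_{k_0+P}-Y'\|\le\Gamma/2+6\Gamma/16\le\Gamma .$$
Consequently $v'$ is within $2\Gamma/P=2\gamma P$ of the mean input over this epoch. Every input in the next epoch is within $2\gamma P$ of that mean, so (2) is preserved.

Choosing the better of the two codes gives $\|x_k\|\le C\min\{\tau,\gamma\tau^2\}$. ∎

## A.3 PROOF OF THEOREM 3

*Proof.* Let $I_k=\sum_{l=k-W}^k|g_l|$ entrywise, with $g_l=0$ for $l\le0$. Fix a coordinate and suppress its index. The update gives
$$|x_k|\le c_{k-1}+|g_k|\ \text{ at a flip},\qquad |x_k|\le|x_{k-1}|-c_{k-1}+|g_k|\ \text{ at a repeat}.\tag{3}$$
Let $f\le k$ be the most recent flip. We claim that
$$|x_k|+c_{k-1}/5\le I_k\qquad\text{whenever }k\ge f+2.\tag{4}$$

If $k-f\le W$, then (3) gives $|x_k|\le c_{f-1}-\sum_{l=f}^{k-1}c_l+I_k$. Since $c_f+c_{f+1}\ge\frac54c_{f-1}$, the term $c_{f-1}$ is at most four fifths of the sum. This proves (4) in this case.

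If $k-f>W$, then (3) gives $|x_k|\le|x_{k-W}|-c_{k-1}+I_k$. The intervening rounds are repeats, so
$$c_{k-1}\ge(3/2)^{W-1}a_{k-W}/40\ge\tfrac54d\,a_{k-W}\ge\tfrac54|x_{k-W}| .$$
This completes the proof of (4).

Define $h_k=\frac74c_k$ at a flip and $h_k=c_k$ at a repeat, with $h_0=0$. We next check that
$$h_k\le\tfrac78h_{k-1}+8I_k+a_k/20,\qquad|x_k|\le\tfrac87h_k+I_k.\tag{5}$$

- If $k=f$, then $h_k=\frac78c_{k-1}+\frac7{160}a_k$ and $|x_k|\le2c_k+I_k$.
- If $k=f+1$, then $h_k=\frac67h_{k-1}+\frac1{40}a_k$ and $|x_k|\le c_{k-2}-c_{k-1}+I_k\le c_k+I_k$.
- If $k\ge f+2$, then (4) gives $h_k\le\frac{15}2I_k+\frac1{40}a_k$ and $|x_k|\le I_k$.

Now return to vectors. The constant vector with entries $a_k$ has norm at most $\|x_k\|$. Applying the triangle inequality to (5) gives
$$[\![h]\!]\le64[\![I]\!]+\tfrac25[\![x]\!],\qquad[\![x]\!]\le\tfrac87[\![h]\!]+[\![I]\!].$$
Hence $[\![x]\!]\le137[\![I]\!]$ and $[\![u]\!]\le[\![h]\!]\le119[\![I]\!]$. The result follows from $e_k=x_k-u_k$ and $[\![I]\!]\le(W+1)[\![g]\!]$. ∎

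## A.4 PROOF OF THEOREM 4

*Proof.* We use the virtual iterate of Karimireddy et al. (2019) and Zheng et al. (2019). Let $\bar g_k$ be the average stochastic gradient, and let $E_k=\sum_{l\le k}(\bar g_l-u_l)$. Then $E_k$ is the master's residual plus the average worker residual. The sequence $\tilde w_k=w_k-\eta E_{k-1}$ satisfies $\tilde w_{k+1}=\tilde w_k-\eta\bar g_k$. Smoothness and unbiasedness give
$$\mathbb EF(\tilde w_{k+1})\le\mathbb EF(\tilde w_k)-\eta\Big(1-\frac{L\eta}2\Big)\mathbb E\|\nabla F(w_k)\|^2+\frac{L\eta^2\sigma^2}{2n}+L\eta^2\,\mathbb E\big[\|E_{k-1}\|\|\nabla F(w_k)\|\big].$$
Put $K^2=\frac1T\sum_{k\le T}\mathbb E\|E_k\|^2$. Summing and applying the Cauchy–Schwarz inequality gives $V\le V_0+2K\sqrt V/(2\sqrt T-1)$. Therefore
$$\sqrt V\le\sqrt{V_0}+2K/\sqrt T.\tag{6}$$
All second moments here are finite by induction, because in both schemes the outputs are bounded linearly in the norms of the inputs so far.

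For (b), apply Theorem 3 with $p=2$ to the worker links and then to the broadcast link. This gives $K\le(A+A^2)G\le2A^2G$, and (6) finishes the proof.

For (a), use epochs of $2N$ rounds. In the first half, each worker link searches for the residual it had at the start of the epoch, while the broadcast link outputs zero. In the second half, the worker links output zero and the broadcast link searches for its own residual, which is now a fixed target. A searching link outputs $p(t+1)-p(t)$, where $p(1)=0$ and $p(N+1)=\hat z$.

A search for $z$ uses $\rho=2\|z\|$, which is the transmitted scalar. Lemma 2 implies that in all cases
$$\|\hat z-z\|\le\|z\|/8+\|D\|.\tag{7}$$
Indeed, this is trivial if $z=0$, and it follows from (ii) if the search finishes. Otherwise (iii) gives $\|z\|<\|D\|$, and $\hat z=0$.

By causality we may set all gradients after round $T$ to zero. Let $D_r^i[j]$ be the largest absolute partial sum of $g^i[j]$ within epoch $r$, and let $\bar D_r=\frac1n\sum_i\|D_r^i\|$. At the start of that epoch, let $\xi_r$ be the average norm of the worker residuals and let $\zeta_r$ be the norm of the master's residual. By (7), the master's target has norm at most $\zeta_r+2\xi_r+\bar D_r$, and
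$$\xi_{r+1}\le\xi_r/8+2\bar D_r,\qquad\zeta_{r+1}\le(\zeta_r+2\xi_r+\bar D_r)/8 .$$
Both sequences start at zero, so $\sum_r(\xi_r^2+\zeta_r^2)\le C\sum_r\bar D_r^2$.

By Lemma 2(i), the master's probes have norm at most five times that of its target. Thus $\|E_k\|\le11(\xi_r+\zeta_r+\bar D_r)$ throughout epoch $r$, and
$$\sum_{k\le T}\|E_k\|^2\le CN\sum_r\bar D_r^2 .$$

Split each gradient into its conditional mean and its noise. Apply the Cauchy–Schwarz inequality to the means, and Doob's $L^2$ maximal inequality to each coordinate of the noise. This gives
$$\sum_r\mathbb E\|D_r^i\|^2\le4NTV+8T\sigma^2 .$$
Hence $K\le C(\tau\sqrt V+\sigma\sqrt\tau)$. Substitute this into (6) and move the term in $\sqrt V$ to the left, which is permitted when $T\ge C\tau^2$. This proves (a). ∎
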